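\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}x}

\title{Existence of Optimal Shapes Based on a\\ Box-Constrained Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\int_\Omega u \dx$ over all quasi-open subsets
$\Omega$ of a bounded hold-all, where $u$ solves the Dirichlet problem on
$\Omega$ with a source of arbitrary sign. We give an elementary proof of the
existence theorem of Etling, Herzog, Loayza and Wachsmuth for this problem.
The optimal shape is read off from a quadratic control problem with box
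constraints, posed on the hold-all. Its admissibility and optimality follow by
testing one Poisson equation three times. No sequences of shapes, capacitary
measures, density lemmas or regularity theorems are needed.
\end{abstract}

\section{Introduction}

Shape optimization problems with Dirichlet conditions on the unknown boundary
often have no solution, since minimizing sequences may develop finer and finer
perforations. The classical existence theorem of Buttazzo and Dal~Maso
\cite{BD} covers objectives which decrease as the domain grows; see also
\cite{BMV} for integral objectives with non-negative sources. This monotonicity
is lost already for
\[
  J(\Omega) = \int_\Omega u \dx,
  \qquad -\Delta u = f \text{ in } \Omega,
  \quad u = 0 \text{ on } \partial\Omega,
\]
when $f$ changes sign.

Nevertheless, Etling, Herzog, Loayza and Wachsmuth \cite[Theorem~2.1]{EHLW} show
that $J$ has a minimizer among the quasi-open subsets of a bounded hold-all.
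They extract a weak limit from a minimizing sequence of states and compare it
with the state on its negativity set. The comparison relies on the weak
convergence of truncated test functions and on a density lemma of Mignot
\cite[Lemme~3.4]{Mignot}.

The closest related work is by Buttazzo and Velichkov \cite{BV}. They treat a
weighted, volume-constrained version of the problem by relaxation to capacitary
measures. In \cite[Section~5]{BV} they also give the shortest argument we know of
for the problem above. It shows that the solution of an obstacle problem is a
pointwise bound for all states. One then needs to know that this bound is itself
the state of a quasi-open set, which is stated without proof in
\cite[Remark~5.2]{BV}. Thus both \cite{EHLW} and \cite[Section~5]{BV} lead to the
same delicate step: a relation has to be verified for \emph{all} test functions
on a set which is merely quasi-open.

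\subsection*{Our Contribution}

We give a proof in which this step is immediate. The idea is to keep the domain
fixed and to vary the source between $\min(f,0)$ and $f$. The source whose
potential $\hat u$ has the least Dirichlet energy agrees with $f$ on
$\{\hat u<0\}$. Since it is an $L^2$ function and the equation for $\hat u$ holds
on the entire hold-all, $\hat u$ is the state of $\{\hat u<0\}$.

Two ingredients should be credited to others. The pointwise minimality of the
optimal state was observed in \cite{BV}. The bounds on the source are those of
the Lewy--Stampacchia inequality \cite{LS}, and the device of imposing such
bounds as constraints goes back, to our knowledge, to Gustafsson's proof of
regularity for the obstacle problem \cite{Gustafsson}. Our contribution is to use
this device to solve the shape optimization problem directly. No result from
these papers is invoked.

Section~\ref{sec:prelim} fixes the setting. The theorem and its proof are found
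in Section~\ref{sec:existence}, along with a comparison to the earlier arguments.
Section~\ref{sec:extensions} contains two supplements which the proof does not
depend on, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:prelim}

Let $D\subset\R^d$ be bounded and open, and let $f\in L^2(D)$. This includes the
case $f \in H^1(D)$ of \cite{EHLW}. Functions in $H_0^1(D)$ are extended by zero
and identified with their quasi-continuous representatives. For quasi-open
$\Omega\subset D$, the space $H_0^1(\Omega)$ consists of those $v\in H^1(\R^d)$
which vanish quasi-everywhere (q.e.), and hence a.e., outside $\Omega$. It is a
closed subspace of $H_0^1(D)$, and it is the usual space when $\Omega$ is open.

We call a pair $(\Omega,u)$ \emph{admissible} if $\Omega\subset D$ is quasi-open,
$u\in H_0^1(\Omega)$ and
\begin{equation}
  \label{eq:state}
  \int_D \nabla u\cdot\nabla v \dx = \int_D f\,v \dx
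  \qquad \forall v\in H_0^1(\Omega).
\end{equation}
The pair $(\emptyset,0)$ is allowed. The problem of \cite{EHLW} reads
\begin{equation}
  \label{eq:shape}
  \text{Minimize}\quad \int_\Omega u \dx
  \quad\text{s.t.}\quad (\Omega,u) \text{ is admissible}.
\end{equation}

We write $v^+=\max(v,0)$ and $\{v<0\}=\{x\in D : v(x)<0\}$. Three textbook facts
about a function $v\in H_0^1(D)$ will be used; see for instance
\cite[Section~5.8]{ABM} or \cite[Chapter~3]{HP}.
\begin{itemize}
  \item[(F1)] We have $v^+\in H_0^1(D)$ and
    $\nabla v^+=\chi_{\{v>0\}}\nabla v$ a.e.
  \item[(F2)] If $v\le0$ a.e., then $\{v<0\}$ is quasi-open and
    $v\in H_0^1(\{v<0\})$.
  \item[(F3)] If $|v|\le|u|$ a.e.\ for some $u\in H_0^1(\Omega)$, then
    $v\in H_0^1(\Omega)$.
\end{itemize}
The last two follow from the definitions, because an inequality between
quasi-continuous functions holds q.e.\ as soon as it holds a.e.

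\section{Existence of an Optimal Shape}
\label{sec:existence}

\subsection{Construction from a Control Problem}

Given $g\in L^2(D)$, let $y_g\in H_0^1(D)$ be the solution of
\begin{equation}
  \label{eq:poisson}
  \int_D \nabla y_g\cdot\nabla v \dx = \int_D g\,v \dx
  \qquad \forall v\in H_0^1(D).
\end{equation}
We consider the auxiliary problem
\begin{equation}
  \label{eq:control}
  \text{Minimize}\quad \frac12\int_D|\nabla y_g|^2\dx
  \quad\text{s.t.}\quad g\in L^2(D),\quad \min(f,0)\le g\le f \text{ a.e.}
\end{equation}
It has a solution, since the objective is convex and continuous and the feasible
set is non-empty, convex, closed and bounded in $L^2(D)$.

\begin{theorem}
  \label{thm:main}
  Let $\hat g$ solve \eqref{eq:control}, and set $\hat u=y_{\hat g}$ and
  $\hat\Omega=\{\hat u<0\}$. Then $(\hat\Omega,\hat u)$ is admissible, and
  $\hat u\le u$ holds a.e.\ in $D$ for every admissible pair $(\Omega,u)$.
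  In particular, $(\hat\Omega,\hat u)$ is a global minimizer of \eqref{eq:shape}.
\end{theorem}

\begin{proof}
  Let $g=f$ on $\{\hat u<0\}$ and $g=\min(f,0)$ elsewhere. Since $g$ is feasible
  for \eqref{eq:control}, the derivative of the objective at $\hat g$ in the
  direction $g-\hat g$ is non-negative:
  \[
    0\le\int_D\nabla y_{g-\hat g}\cdot\nabla\hat u\dx
    =\int_D(g-\hat g)\,\hat u\dx .
  \]
  By the choice of $g$, the last integrand is non-positive. Hence it vanishes
  a.e., and so
  \begin{equation}
    \label{eq:switch}
    \hat g=f \quad\text{a.e.\ on }\{\hat u<0\},
    \qquad
    \hat g\le0 \quad\text{a.e.\ on }\{\hat u>0\}.
  \end{equation}
  We now test the equation \eqref{eq:poisson} for $\hat u$ three times.

  \emph{Sign.} The choice $v=\hat u^+$ gives
  $\int_D|\nabla\hat u^+|^2\dx=\int_D\hat g\,\hat u^+\dx\le0$ by (F1) and
  \eqref{eq:switch}. Thus $\hat u\le0$.

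  \emph{Admissibility.} By (F2), $\hat\Omega$ is quasi-open and
  $\hat u\in H_0^1(\hat\Omega)$. Every $v\in H_0^1(\hat\Omega)$ vanishes a.e.\
  outside $\hat\Omega$, so $\hat g\,v=f\,v$ a.e.\ by \eqref{eq:switch}. For these
  $v$, equation \eqref{eq:poisson} is therefore the state equation
  \eqref{eq:state}.

  \emph{Optimality.} Let $(\Omega,u)$ be admissible and put $v=(\hat u-u)^+$.
  From $\hat u\le0$ we get $0\le v\le|u|$, so $v\in H_0^1(\Omega)$ by (F3).
  Subtracting \eqref{eq:state} from \eqref{eq:poisson} yields
  \[
    \int_D|\nabla v|^2\dx
    =\int_D\nabla(\hat u-u)\cdot\nabla v\dx
    =\int_D(\hat g-f)\,v\dx\le0 .
  \]
  Hence $\hat u\le u$, and
  $\int_{\hat\Omega}\hat u\dx=\int_D\hat u\dx\le\int_D u\dx=\int_\Omega u\dx$.
\end{proof}

\begin{remark}
  \label{rem:obstacle}
  In hindsight, $\hat u$ minimizes $\int_D\frac12|\nabla v|^2-f\,v\dx$ among all
  $v\in H_0^1(D)$ with $v\le0$. Indeed, for such $v$, the identity
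  $(\hat g-f)\,\hat u=0$ implies
  \[
    \int_D\nabla\hat u\cdot\nabla(v-\hat u)-f\,(v-\hat u)\dx
    =\int_D(\hat g-f)\,v\dx\ge0 .
  \]
  Up to sign this is the obstacle problem of \cite[Section~5]{BV}, so the two
  constructions produce the same shape.
\end{remark}

\subsection{Comparison with the approaches of \cite{EHLW} and \cite{BV}}

All three arguments use (F1)--(F3) and, in some form, the direct method in a
Hilbert space. They differ in what they need beyond that.
\begin{itemize}
  \item
    The proof in \cite{EHLW} reduces to non-positive states, takes the weak
    limit of a minimizing sequence and solves a new state equation. It then
    passes to the limit in a product of two weakly convergent gradients, and
    finally enlarges the class of test functions by Mignot's lemma. None of
    these steps occurs above.
  \item
    The proof in \cite{BV} starts from the obstacle problem. Its comparison
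    step, \cite[Lemma~5.1]{BV}, is elementary and corresponds to our third test.
    Admissibility is harder on this route. The residual $f+\Delta\hat u$ is at
    first only a non-negative element of $H^{-1}(D)$, and the variations
    $\hat u\pm t\,v$ respect the obstacle only if $t\,|v|\le|\hat u|$. The
    standard ways to reach all $v\in H_0^1(\hat\Omega)$ are a density lemma, the
    representation of the residual by a measure which does not charge sets of
    capacity zero, or a regularity theorem for the obstacle problem (see
    \cite[Theorem~4.4]{Minne} for bounded data).
  \item
    In \eqref{eq:control}, the lower bound on $g$ makes the residual $f-\hat g$
    an $L^2$ function from the outset, so none of these tools is called for. The
    price is that $\hat u\le0$ has to be proved, which takes one line.
\end{itemize}

\section{Open Shapes and More General Objectives}
\label{sec:extensions}

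Problem \eqref{eq:shape} is introduced in \cite{EHLW} as a relaxation of the same
problem over open sets. The bound $|\hat g|\le|f|$ shows that this relaxation is
unnecessary in low dimensions. For openness when $f\in L^p(D)$ with $p>d$,
compare \cite[Corollary~5.5]{BV}.

\begin{corollary}
  If $f\in H^1(D)$ and $d\le5$, then \eqref{eq:shape} has a global minimizer
  with $\hat\Omega$ open.
\end{corollary}

\begin{proof}
  Let $B$ be a ball with $\overline B\subset D$. By Sobolev's embedding, $f$ and
  thus $\hat g$ belong to $L^3(B)$. The fundamental solution $\Phi$ of $-\Delta$
  lies in $L^{3/2}_{\mathrm{loc}}(\R^d)$ for $d\le5$, so $\Phi*(\chi_B\,\hat g)$
  is continuous. By Weyl's lemma it differs from $\hat u$ on $B$ by a harmonic
  function. Hence $\hat u$ has a representative which is continuous in $D$, and
  for this representative $\{\hat u<0\}$ is open.
\end{proof}

Our construction also recovers the extension in \cite[Remark~2.3]{EHLW}. There
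the objective may penalize volume, so a pointwise minimal state need not be
optimal. We therefore use a minimizing sequence here, but still no density lemma.

\begin{proposition}
  Suppose that $j:D\times\R\to\R$ has the following properties.
  \begin{itemize}
    \item[(i)] $j(x,\cdot)$ is non-decreasing on $(-\infty,0]$ and non-negative
      on $[0,\infty)$.
    \item[(ii)] $j(\cdot,v)\in L^1(D)$ for each $v\in H_0^1(D)$.
    \item[(iii)] $v\mapsto\int_D j(\cdot,v)\dx$ is weakly sequentially lower
      semicontinuous on $H_0^1(D)$.
  \end{itemize}
  Then $\int_\Omega j(\cdot,u)\dx$ attains its minimum over all admissible pairs.
\end{proposition}

\begin{proof}
  Let $(\Omega_n,u_n)$ be a minimizing sequence. Testing \eqref{eq:state} with
  $u_n$ shows that $u_n$ is bounded in $H_0^1(D)$. Along a subsequence,
  $u_n\to u$ weakly in $H_0^1(D)$, strongly in $L^2(D)$ and a.e. Put
  $z_n=\min(u_n,0)$, $z=\min(u,0)$ and $A=\{z<0\}$.

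  We solve \eqref{eq:control} with $H_0^1(A)$ as the trial and test space in
  \eqref{eq:poisson}. The derivation of \eqref{eq:switch} and the sign step are
  unchanged. They provide $\hat g\le f$ and $\hat u\in H_0^1(A)$ with
  $\hat u\le0$, $-\Delta\hat u=\hat g$ weakly in $A$, and $\hat g=f$ a.e.\ on
  $\{\hat u<0\}$.

  Let $v_n=(\hat u-u_n)^+$ and $v=(\hat u-u)^+$. Since $0\le v_n\le|u_n|$ and
  $0\le v\le|z|$, we have $v_n\in H_0^1(\Omega_n)$ and $v\in H_0^1(A)$. The
  sequences $v_n$ and $z_n$ are bounded in $H_0^1(D)$ and converge in $L^2(D)$,
  so they converge weakly in $H_0^1(D)$ to $v$ and $z$. Consequently,
  \[
    \int_D|\nabla v_n|^2\dx
    =\int_D\nabla\hat u\cdot\nabla v_n-f\,v_n\dx
    \;\longrightarrow\;\int_D(\hat g-f)\,v\dx\le0 .
  \]
  Thus $v=0$, and so $\hat u\le z<0$ a.e.\ on $A$. It follows that $\hat g=f$
  a.e.\ on $A$, and $(A,\hat u)$ is admissible.

  The remaining estimate is as in \cite{EHLW}. By (i)--(iii) and Fatou's lemma
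  for $\chi_{\{z_n<0\}}\,j(\cdot,0)\ge0$,
  \begin{align*}
    \int_A j(\cdot,\hat u)\dx
    &\le\int_A j(\cdot,z)\dx
    =\int_D j(\cdot,z)-j(\cdot,0)\dx+\int_{\{z<0\}}j(\cdot,0)\dx\\
    &\le\liminf_{n\to\infty}
      \Bigl(\int_D j(\cdot,z_n)-j(\cdot,0)\dx
      +\int_{\{z_n<0\}}j(\cdot,0)\dx\Bigr)\\
    &=\liminf_{n\to\infty}\int_{\{u_n<0\}}j(\cdot,u_n)\dx
    \le\liminf_{n\to\infty}\int_{\Omega_n}j(\cdot,u_n)\dx .
  \end{align*}
  Hence $(A,\hat u)$ is optimal.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

An optimal shape for \eqref{eq:shape} is the negativity set of the optimal state
of the convex control problem \eqref{eq:control}. This proves the existence
theorem of \cite{EHLW} in every dimension, for every bounded open hold-all and
every $f\in L^2(D)$, from a first-order optimality condition and three choices of
test functions. Capacity enters only through the definition of the admissible
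class and its immediate consequences (F2) and (F3).

\begin{thebibliography}{99}

\bibitem{ABM}
H.~Attouch, G.~Buttazzo, and G.~Michaille,
\emph{Variational Analysis in Sobolev and BV Spaces}, 2nd ed.,
SIAM, Philadelphia, 2014.

\bibitem{BD}
G.~Buttazzo and G.~Dal~Maso,
\emph{An existence result for a class of shape optimization problems},
Arch. Rational Mech. Anal. 122 (1993), 183--195.

\bibitem{BMV}
G.~Buttazzo, F.~P.~Maiale, and B.~Velichkov,
\emph{Shape optimization problems in control form},
arXiv:2105.03711, 2021.

\bibitem{BV}
G.~Buttazzo and B.~Velichkov,
\emph{A shape optimal control problem with changing sign data},
SIAM J. Math. Anal. 50 (2018), 2608--2627.
Our numbering and comments refer to the preprint version,
\emph{A shape optimal control problem and its probabilistic counterpart},
arXiv:1704.06490.

\bibitem{EHLW}
T.~Etling, R.~Herzog, E.~Loayza, and G.~Wachsmuth,
\emph{First and second order shape optimization based on restricted mesh
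deformations}, arXiv:1810.10313, 2018.

\bibitem{Gustafsson}
B.~Gustafsson,
\emph{A simple proof of the regularity theorem for the variational inequality of
the obstacle problem}, Nonlinear Anal. 10 (1986), 1487--1490.

\bibitem{HP}
A.~Henrot and M.~Pierre,
\emph{Shape Variation and Optimization},
European Mathematical Society, Z\"urich, 2018.

\bibitem{LS}
H.~Lewy and G.~Stampacchia,
\emph{On the smoothness of superharmonics which solve a minimum problem},
J. Analyse Math. 23 (1970), 227--236.

\bibitem{Mignot}
F.~Mignot,
\emph{Contr\^ole dans les in\'equations variationelles elliptiques},
J. Funct. Anal. 22 (1976), 130--185.

\bibitem{Minne}
A.~Minne,
\emph{An introduction to the obstacle problem},
arXiv:2610.37943, 2026.

\end{thebibliography}
\end{document}
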